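# The price of negation in hereditary elementary formal systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary formal system (EFS) is a finite set of Horn rules about strings. Lange, Grieser and Jantke added stratified negation, obtaining advanced elementary formal systems (AEFSs). They proved that hereditary AEFSs with bounded parameters are more expressive than the corresponding EFSs and are still polynomial-time PAC learnable.

We determine how many rules it takes to do without negation, over any alphabet with at least two letters. The given hereditary AEFS has bounded parameters. The hereditary EFS replacing it obeys fixed, sufficiently large bounds on variable occurrences, body atoms and arity. In the worst case over targets and distributions, error at most $\varepsilon$ on words of length at most $n$ costs $\Theta(\beta/\log\beta)$ rules, where $\beta=\min\{n,\log(n/\varepsilon)\}$. This holds for $0\le\varepsilon\le 1/2-1/\log n$. The lower bound is attained by AEFSs with two rules and at most two variable occurrences per head.

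In this setting, exact translation therefore costs $\Theta(n/\log n)$ rules. PAC learning with constant accuracy and confidence costs $\Theta(\log n/\log\log n)$ rules.

**Keywords:** Formal language theory; Logic programming; Descriptional complexity; Computational learning theory

## 1. Introduction and motivation

Elementary formal systems go back to Smullyan [12] and were developed into a framework for language learning by Arikawa, Shinohara and Yamamoto [2]. Miyano, Shinohara and Shinohara [10] showed that hereditary EFSs are polynomial-time learnable in Valiant's PAC model [13] when four parameters are bounded. These are the number $m$ of rules, the number $k$ of variable occurrences in a head, the number $t$ of atoms in a body, and the arity $r$.

Lange, Grieser and Jantke [8] introduced AEFSs, motivated by information extraction, where one wants to say that a piece of text does not contain a given delimiter. Fig. 1 shows two simple uses of negation. For a fixed word $u$, the first system defines all words other than $u$. The second defines all words with no interior occurrence of $u$.

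| $S_u$ | $T_u$ |
|---|---|
| 1. $q(u)$. | 1. $q(xuy)$. |
| 2. $p(x)\leftarrow\text{not }q(x)$. | 2. $p(x)\leftarrow\text{not }q(x)$. |

**Fig. 1.** Two hereditary AEFSs.

Theorem 13 of [8] extends the learnability result of [10] to AEFSs. The proof of Theorem 12 of [8] shows that the extension is proper: no single class of hereditary EFSs with bounded parameters covers the two-rule AEFSs. That proof goes through learning in the limit and gives no rate of growth. On the other hand, Ikeda and Arimura [5] showed that hereditary EFSs define exactly the polynomial-time languages. So negation can be removed from each individual hereditary AEFS, and the question is what this costs.

The present paper answers the question when only the number of rules may grow. First, we consider exact translations. For almost every word $u$ of length $n$, the system $S_u$ needs $\Omega(n/\log n)$ negation-free rules. No hereditary AEFS with bounded parameters and constants of length at most $n$ needs more, up to a constant factor.

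Second, we consider approximations, which are all that a PAC learner has to produce. For suitable $u$ and a suitable distribution, $\Omega(\log n/\log\log n)$ rules are needed to predict $T_u$ with error at most $1/2-1/\log n$. The same order of rules suffices to approximate every hereditary AEFS with bounded parameters to error $1/n$. Theorem 6 combines these bounds into one tight estimate.

Bounds of order $n/\log n$ are familiar for grammars in Chomsky normal form (cf. [4]), where one can count the grammars. Here a single rule may contain all of $u$, so a direct count gives nothing. We use instead that a negation-free system can apply a rule only if the rule's constants occur in the input.

Several tools are borrowed. The greedy encoding in Theorem 1 is in the spirit of Kleitman and Winston [7]. Theorem 4 hides one relevant block among many, as in round elimination [9], and uses an orthogonality argument familiar from statistical query lower bounds [3]. The upper bounds use the Datalog characterization of polynomial time [1,11] and the fingerprints of Karp and Rabin [6].

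## 2. Hereditary systems with and without negation

### 2.1. Preliminaries

Throughout, $\Sigma$ is a fixed alphabet of size $d\ge2$ that contains $0$ and $1$. Words are non-empty and subwords are contiguous. We write $\Sigma^{\le n}$ and $\Sigma^{=n}$ for the sets of words of length at most $n$ and exactly $n$. The prefix of $w$ of length $g$ is $w|g$.

Let $\mathrm{num}(v)$ be the rank of $v$ in the length-lexicographic order of $\Sigma^+$, starting from $1$. Then $\mathrm{num}(v)<2d^{|v|}$. Logarithms are binary unless a base is shown. Implied constants may depend on $\Sigma$ and on the fixed parameters.

A *pattern* is a non-empty string of letters and variables, and an *atom* is a predicate symbol applied to patterns. A *rule* has the form $A\leftarrow B_1,\dots,B_j$ with atoms $A,B_1,\dots,B_j$. It is a *fact* if $j=0$. Its *ground instances* arise by substituting words for its variables. An *EFS* is a finite set of rules, and its semantics consists of the ground atoms derivable from their ground instances.

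An *AEFS* may also contain rules $q(x_1,\dots,x_j)\leftarrow\text{not }q'(x_1,\dots,x_j)$. Definition 4 of [8] ensures that every AEFS is stratified. That is, its predicate symbols can be ranked so that no body symbol ranks above the head symbol, and every negated symbol ranks below it. The semantics is computed rank by rank, and a negated atom holds iff the atom has not been derived.

We fix a unary predicate symbol $p$. The language $L(S)$ consists of the words $w$ such that $p(w)$ is in the semantics of $S$.

**Definition 1** ([8,10]). A rule is *hereditary* if each pattern in its body is a subword of a pattern in its head. The class $h\text{-AEFS}(m,k,t,r)$ consists of the AEFSs with at most $m$ rules, all hereditary, with at most $k$ variable occurrences per head, at most $t$ atoms per body, and arity at most $r$. Its negation-free members form $h\text{-EFS}(m,k,t,r)$.

Thus $S_u\in h\text{-AEFS}(2,1,1,1)$ and $T_u\in h\text{-AEFS}(2,2,1,1)$.

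**Definition 2.** A *constant* of a rule is a maximal variable-free segment of one of its patterns. A rule *fits* a word $w$ if all its constants are subwords of $w$.

The next two lemmata are standard (cf. [10] and Lemmata 3–5 of [8]).

**Lemma 1.** *Let $S\in h\text{-AEFS}(m,k,t,r)$ and $w\in\Sigma^+$.*

1. *Deleting rules that do not fit $w$ does not affect whether $w\in L(S)$.*
2. *If $S$ is an EFS and $S'\subseteq S$, then $L(S')\subseteq L(S)$.*
3. *For fixed $m,k,t,r$, one can decide from $S$ and $w$ in polynomial time whether $w\in L(S)$.*

**Proof.** Call a ground atom local if its arguments are subwords of $w$. If the head of a ground instance is local, then its body atoms are local and the rule fits $w$. Induction on the rank gives (1). Assertion (2) holds because derivations in $S'$ are derivations in $S$. For (3), there are only polynomially many local atoms and ground instances with a local head, and we evaluate these rank by rank. □

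Now fix bounds $k',t',r'$. A hereditary rule obeying them has at most $\kappa=(t'+1)r'(k'+1)$ constants.

Given $M\ge1$, fix a pool of $M(t'+1)$ predicate symbols of each arity up to $r'$, including $p$. Call a negation-free hereditary rule *normal* if it obeys the three bounds and uses only this pool and the variables $x_1,\dots,x_{k'}$. After renaming, every system in $h\text{-EFS}(M,k',t',r')$ consists of normal rules.

**Lemma 2.** *There is a constant $c_0=c_0(k',t',r')$ such that, for every finite set $C$ of words, at most $(M+|C|+1)^{c_0}$ normal rules have all their constants in $C$.*

**Proof.** Such a rule is given by at most $t'+1$ predicate symbols and at most $(t'+1)r'$ patterns. Each pattern is a sequence of at most $2k'+1$ items from $C\cup\{x_1,\dots,x_{k'}\}$. □

### 2.2. Excluding a single word

Our first result shows that the two rules of $S_u$ usually have to be replaced by almost linearly many.

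**Theorem 1.** *Fix $k',t',r'$. There is $c_1>0$ such that, for all large $n$ and all but at most $d^{n/2}$ words $u\in\Sigma^{=n}$, no system in $h\text{-EFS}(\lfloor c_1n/\log n\rfloor,k',t',r')$ agrees with $S_u$ on $\Sigma^{=n}$.*

**Proof.** Let $M=\lfloor c_1n/\log n\rfloor$. By Lemma 2, at most $N=(M+n^2+1)^{c_0}$ normal rules fit any one word of length $n$.

For a set $\Delta$ of normal rules, let $R(\Delta)=\Sigma^{=n}\setminus L(\Delta)$. If $R(\Delta)\ne\emptyset$, call a normal rule *popular for* $\Delta$ if it fits at least $|R(\Delta)|/(2M)$ words of $R(\Delta)$. There are at most $N|R(\Delta)|$ pairs of a word in $R(\Delta)$ and a normal rule fitting it. Hence at most $2MN$ rules are popular for $\Delta$.

We define a tree that does not depend on $u$. Its root is labelled $\emptyset$. A node labelled $\Delta$, with $|\Delta|<M$ and $|R(\Delta)|\ge2$, has a child labelled $\Delta\cup\{\rho\}$ for every rule $\rho\notin\Delta$ that is popular for $\Delta$. Other nodes have no children. The tree has at most $(2MN)^M$ leaves.

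Suppose that a set $\Gamma$ of at most $M$ normal rules satisfies $R(\Gamma)=\{u\}$. Consider a node with label $\Delta\subseteq\Gamma$. By Lemma 1(2), $u\in R(\Delta)$. If $|R(\Delta)|\ge2$, every other word of $R(\Delta)$ lies in $L(\Gamma)\setminus L(\Delta)$, so by Lemma 1(1) some rule of $\Gamma\setminus\Delta$ fits it. Therefore $|\Delta|<M$, and one rule of $\Gamma\setminus\Delta$ fits at least
$$\frac{|R(\Delta)|-1}{M}\ \ge\ \frac{|R(\Delta)|}{2M}$$
words of $R(\Delta)$. So the node has a child whose label is again contained in $\Gamma$.

Descending from the root in this way, we reach a leaf with $R(\Delta)=\{u\}$. Thus at most $(2MN)^M=2^{O(M\log n)}$ words $u$ admit such a set $\Gamma$. For small enough $c_1$, this is at most $d^{n/2}$. □

### 2.3. Eliminating negation

Next, we show that no hereditary AEFS with bounded parameters is essentially more expensive than $S_u$.

A *query* maps a word $w$, together with a fixed number of relations of fixed arities on $\{1,\dots,|w|\}$, to a relation of fixed arity on this set. Output arity $0$ means a truth value. We use the following known result.

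**Theorem 2** ([11]; see [1, Section 17.4]). *On finite structures equipped with a successor relation and its first and last elements, every polynomial-time query is computed by a Datalog program in which negation is applied only to input relations and equality.*

A predicate symbol $q$ *describes* an $s$-ary relation $R$ *on* $w$ if, for all positions $g_1,\dots,g_s$, the atom $q(w,w|g_1,\dots,w|g_s)$ is derivable exactly when $(g_1,\dots,g_s)\in R$. The next lemma is a version, with input relations, of the simulation of polynomial time in [5].

**Lemma 3.** *For every polynomial-time query $Q$ there is a hereditary EFS $\Gamma_Q$, with a symbol $q$ and with symbols $\mathit{yes}_i,\mathit{no}_i$ that occur in no head, such that the following holds. Add $\Gamma_Q$ to an EFS that shares only the symbols $\mathit{yes}_i,\mathit{no}_i$ with it. If, for every $i$, these describe $R_i$ and its complement on $w$, then $q$ describes $Q(w,R_1,R_2,\dots)$ on $w$.*

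**Proof.** Regard $w$ as a structure with one unary relation per letter, and take a program for $Q$ from Theorem 2. Give every predicate an extra first argument, which will carry $w$. Replace $R_i$ and its negation by $\mathit{yes}_i$ and $\mathit{no}_i$.

The remaining input relations and their complements are described by facts with the following argument lists, where $\sigma$ ranges over $\Sigma$.

| Relation | Facts for the relation | Facts for its complement |
|---|---|---|
| first | $(x,\sigma)$ | $(x,zy)$ |
| last | $(x,x)$ | $(zy,z)$ |
| equality | $(x,z,z)$ | $(x,z,zy)$, $(x,zy,z)$ |
| successor | $(x,z,z\sigma)$ | $(x,z,z)$, $(x,zy,z)$, $(x,z,zyy')$ |
| letter $\tau$ | $(x,\tau)$, $(x,z\tau)$ | $(x,\sigma)$, $(x,z\sigma)$ for $\sigma\ne\tau$ |

Consider a Datalog rule with variables $z_1,\dots,z_v$. Using equality, we may assume that its head is $H(z_1,\dots,z_s)$. Put $H_s=H$ and take new symbols $H_{s+1},\dots,H_v$. We include the rule with head $H_v(x,z_1,\dots,z_v)$ and the translated body. For $s<j\le v$, we also include
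$$H_{j-1}(x,z_1,\dots,z_{j-1})\leftarrow H_j(x,z_1,\dots,z_{j-1},x),$$
$$H_{j-1}(zy,z_1,\dots,z_{j-1})\leftarrow H_j(zy,z_1,\dots,z_{j-1},z).$$
These two rules let $z_j$ range over exactly the prefixes of the first argument.

All rules are hereditary. In a derivation of $q(w,w|g_1,\dots,w|g_s)$, they involve only atoms whose first argument is $w$ and whose other arguments are prefixes of $w$. On these atoms they reproduce the Datalog derivations. □

The main step is to define inequality with a given word. Once a prefix of that word has been recognized, a position inside the prefix can encode the next logarithmically many letters.

**Lemma 4.** *For $n\ge2$ and $u\in\Sigma^{\le n}$, there is a hereditary EFS with $O(n/\log n)$ rules in which $\mathit{ne}(w)$ is derivable iff $w\ne u$. Its other three parameters are bounded independently of $u$ and $n$.*

**Proof.** By Lemma 3, a fixed hereditary EFS defines a predicate $\mathit{test}$ such that $\mathit{test}(w,w|g,w|c)$ holds iff the word with number $c$ does not occur in $w$ starting at position $g+1$.

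Factor $u=v_0v_1\cdots v_s$ as follows. Let $|v_0|=\min\{|u|,2d\}$. After a proper prefix $f=v_0\cdots v_{i-1}$, the factor $v_i$ consists of the next $\lfloor\log_d(|f|/2)\rfloor$ letters, or of all remaining letters if there are fewer. Then $\mathrm{num}(v_i)\le|f|$. Once $|f|\ge\sqrt n$, every factor but the last has length $\Omega(\log n)$. Hence $s=O(n/\log n)$.

We use three groups of rules.

- A bounded number of facts $\mathit{ne}(v)$ and $\mathit{ne}(vy)$, with $|v|\le|v_0|$, cover exactly the words that do not begin with $v_0$.
- For $1\le i\le s$ and $f=v_0\cdots v_{i-1}$, we take the fact $\mathit{ne}(f)$ and the hereditary rule
$$\mathit{ne}(fy)\leftarrow\mathit{test}\bigl(fy,\ f,\ f|\mathrm{num}(v_i)\bigr).$$
They cover exactly the words that begin with $f$ but not with $fv_i$.
- The fact $\mathit{ne}(uy)$ covers the proper extensions of $u$.

Together, these rules cover exactly $\Sigma^+\setminus\{u\}$. □

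**Theorem 3.** *For all $m,k,t,r$ there are $k',t',r'$ with the following property. Given $S\in h\text{-AEFS}(m,k,t,r)$ with no constant longer than $n\ge2$, one can compute in polynomial time a system $S'\in h\text{-EFS}(O(n/\log n),k',t',r')$ with $L(S')=L(S)$.*

**Proof.** Let $u_1,\dots,u_c$ be the constants of $S$. Their number is bounded in terms of $m,k,t,r$. Replacing them by placeholders gives the *shape* of $S$. Up to renaming, there are finitely many shapes.

For a word $w$, let $R_i$ be the set of pairs $(g,h)$ such that $u_i$ occupies positions $g$ through $h$ of $w$. From the shape, $w$ and $R_1,\dots,R_c$, one can recover every constant that occurs in $w$, and hence all rules of $S$ that fit $w$. By Lemma 1, "$w\in L(S)$" is therefore the value of a polynomial-time query $Q(w,R_1,\dots,R_c)$ that depends only on the shape.

It remains to supply the inputs of $\Gamma_Q$. Take the fact $\mathit{eq}_i(u_i)$, and let $\mathit{ne}_i$ be the predicate of Lemma 4 for $u_i$. For all $\sigma\in\Sigma$, add
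$$\mathit{yes}_i(x,\sigma,y)\leftarrow\mathit{eq}_i(y),\qquad \mathit{yes}_i(x,z\sigma,zy)\leftarrow\mathit{eq}_i(y),$$
$$\mathit{no}_i(x,\sigma,y)\leftarrow\mathit{ne}_i(y),\qquad \mathit{no}_i(x,z\sigma,zy)\leftarrow\mathit{ne}_i(y),\qquad \mathit{no}_i(x,zy,z).$$
The three kinds of heads treat $g=1$, $1<g\le h$ and $g>h$, respectively. So $\mathit{yes}_i$ and $\mathit{no}_i$ describe $R_i$ and its complement on every word.

Adding $\Gamma_Q$, with its output symbol named $p$, gives $S'$. It has $O(n/\log n)$ rules. Its other parameters are bounded because only finitely many systems $\Gamma_Q$ arise. □

## 3. Learning with negation-free hypotheses

### 3.1. Notions and notations

Let $\Pr$ be a probability distribution on $\Sigma^{\le n}$. The *error* of a system $S'$ with respect to a target $S$ is the probability of the symmetric difference of $L(S)$ and $L(S')$. A PAC learner [13] receives labelled examples drawn independently from $\Pr$. For every target and every distribution, it must output, with probability at least $1-\delta$, a hypothesis of error at most $\varepsilon$.

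**Definition 3.** For fixed $m,k,t,r$ and $k',t',r'$, let $\mathrm{cost}(n,\varepsilon)$ be the least $M$ with the following property. For every $S\in h\text{-AEFS}(m,k,t,r)$ and every distribution on $\Sigma^{\le n}$, some system in $h\text{-EFS}(M,k',t',r')$ has error at most $\varepsilon$.

The approximating system may depend on the distribution. Lower bounds on this cost therefore apply to all learners with such hypotheses, whatever their running time and sample size.

### 3.2. Approximating AEFSs by EFSs

As Lemma 4 illustrates, one rule with a long constant can carry about $\log n$ usable bits, which is enough for a fingerprint of $u$. To obtain a growing lower bound, we need examples that contain many candidates for $u$ but few subwords that can be predicted in advance.

**Theorem 4.** *Fix $k',t',r'$. There is $c_2>0$ such that, for all large $n$, there are a word $u$ and a distribution on $\Sigma^{\le n}$ under which every system in*
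$$h\text{-EFS}\bigl(\lfloor c_2\log n/\log\log n\rfloor,\ k',t',r'\bigr)$$
*has error greater than $1/2-1/\log n$ with respect to $T_u$.*

**Proof.** Let $M=\lfloor c_2\log n/\log\log n\rfloor$, $b=\lfloor(\log n)/2\rfloor$ and $\ell=\lceil4\log b\rceil$. For a *label* $j\in\{0,\dots,b^4-1\}$ with binary digits $j_1\cdots j_\ell$ and a bit $\tau$, define the *codeword*
$$\langle j,\tau\rangle=11\,0j_1\,0j_2\cdots0j_\ell\,0\tau\,0 .$$
Its length is $e=2\ell+5$. In a concatenation of codewords, $11$ occurs exactly at the beginnings of the codewords.

For an *index* $i\in\{0,\dots,b^3-1\}$ and $v=v_0\cdots v_{b-1}\in\{0,1\}^b$, define the *block*
$$W_i(v)=\langle ib,v_0\rangle\langle ib+1,v_1\rangle\cdots\langle ib+b-1,v_{b-1}\rangle .$$
For a tuple $a=(a_0,\dots,a_{b^3-1})$ of elements of $\{0,1\}^b$, let
$$u_a=W_0(a_0)\,W_1(a_1)\cdots W_{b^3-1}(a_{b^3-1}).$$
Write $u_a=X_i\,W_i(a_i)\,Y_i$, where $X_i$ or $Y_i$ may be empty. For $V\subseteq\{0,1\}^b$, put
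$$w(a,i,V)=0\cdot\prod_{v\in V}\bigl(X_i\,W_i(v)\,Y_i\bigr)\cdot0,$$
with the product in lexicographic order. For large $n$, this word has length at most $2+2^bb^4e\le n$.

An occurrence of $u_a$ in this word starts at a codeword with label $0$, so it is one of the factors of the product. Hence
$$w(a,i,V)\in L(T_{u_a})\iff a_i\notin V. \tag{1}$$
Let $\Pr_a$ be the distribution of $w(a,i,V)$ when the index $i$ and the subset $V$ are chosen uniformly and independently. We will show that $u_a$ and $\Pr_a$ are as required for some $a$.

Let $C(a,i)$ consist of all binary words shorter than $2e$ and all subwords of $0X_i$, $Y_iX_i$ and $Y_i0$. Then $|C(a,i)|=b^{O(1)}$. Note that neither $C(a,i)$ nor $w(a,i,V)$ depends on $a_i$.

For fixed $a$, say that a word $z$ *exposes* the index $i$ if $z\notin C(a,i)$ and $z$ is a subword of some $w(a,i,V)$ with $a_i\notin V$.

**Lemma 5.** *Every word exposes at most two indices.*

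**Proof.** Let $z$ expose $i$, and consider an occurrence of $z$ in $w(a,i,V)$ with $a_i\notin V$. Since $z\notin C(a,i)$, we have $|z|\ge2e$, and the occurrence overlaps a block with index $i$. We distinguish two cases.

*Case 1: The occurrence contains an entire block $W_i(v)$.* Then $v\ne a_i$, so $z$ contains a codeword that has a label belonging to block $i$ and does not occur in $u_a$. This codeword occurs in no word $w(a,i',V')$ with $i'\ne i$. Hence $z$ exposes no other index.

*Case 2: The occurrence begins or ends in a block with index $i$.* Since $|z|\ge2e$, the word $z$ contains a complete codeword, starting at its first subword $11$. Successive labels increase by one modulo $b^4$. So $z$ alone determines one possible index for the block containing its first letter, and one for the block containing its last letter. The index $i$ is one of these two. □

Let $\mathcal F(a,i)$ be the family of all sets of at most $M$ normal rules whose constants lie in $C(a,i)$. It does not depend on $a_i$. By Lemma 2, for small enough $c_2$,
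$$|\mathcal F(a,i)|\le 2^{O(M\log b)}\le2^{b/2}. \tag{2}$$
For a system $\Delta$, let $\mathrm{err}_{a,i}(\Delta)$ be its error with respect to $T_{u_a}$ on $w(a,i,V)$, for fixed $i$ and uniformly random $V$. Put
$$\gamma(a,i)=\max_{\Delta\in\mathcal F(a,i)}\bigl|1-2\,\mathrm{err}_{a,i}(\Delta)\bigr|.$$

**Lemma 6.** *There is a tuple $a$ for which the average of $\gamma(a,i)$ over $i$ is at most $2^{-b/4}$.*

**Proof.** Fix $i$ and all components of $a$ except $a_i$. For $\Delta\in\mathcal F(a,i)$, let $f_\Delta(V)=1$ if $w(a,i,V)\in L(\Delta)$, and $f_\Delta(V)=-1$ otherwise. These functions do not depend on $a_i$.

Let $\chi_v(V)=1$ if $v\notin V$, and $\chi_v(V)=-1$ otherwise. The $2^b$ functions $\chi_v$ are orthonormal under the uniform distribution of $V$. Bessel's inequality gives
$$\sum_v\bigl(\mathbb E_V[f_\Delta\chi_v]\bigr)^2\le1 .$$
By (1), $1-2\,\mathrm{err}_{a,i}(\Delta)=\mathbb E_V[f_\Delta\chi_{a_i}]$. For uniformly random $a_i$, we bound the maximum over $\Delta$ by the sum and apply (2):
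$$\mathbb E_{a_i}\bigl[\gamma(a,i)^2\bigr]\le2^{-b}\,|\mathcal F(a,i)|\le2^{-b/2}.$$
Thus $\mathbb E_{a_i}[\gamma(a,i)]\le2^{-b/4}$. Averaging over $i$ and the remaining components proves the lemma. □

Fix such a tuple $a$, and let $\Gamma$ be any set of at most $M$ normal rules. By Lemma 5, its constants expose at most $2\kappa M$ indices. Let $i$ be any other index. Let $\Gamma_i\in\mathcal F(a,i)$ consist of those rules of $\Gamma$ whose constants all lie in $C(a,i)$. We claim that $\Gamma$ misclassifies every word $w=w(a,i,V)$ that $\Gamma_i$ misclassifies.

*Case 1: $a_i\notin V$.* Since $i$ is not exposed, every rule of $\Gamma$ that fits $w$ belongs to $\Gamma_i$. By Lemma 1(1), the two systems agree on $w$.

*Case 2: $a_i\in V$.* By (1), $w$ is a negative example. If $\Gamma_i$ misclassifies it, then $w\in L(\Gamma_i)\subseteq L(\Gamma)$, by Lemma 1(2). This step uses that $\Gamma$ has no negation.

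Hence $\mathrm{err}_{a,i}(\Gamma)\ge(1-\gamma(a,i))/2$ for all but $2\kappa M$ of the $b^3$ indices. Under $\Pr_a$, the error of $\Gamma$ is therefore at least
$$\frac12-\frac{2^{-b/4}}2-\frac{\kappa M}{b^3}.$$
For large $n$ we have $M\le b$, and this quantity exceeds $1/2-1/\log n$. This completes the proof of Theorem 4. □

The next theorem gives a matching upper bound, even for much smaller errors. Its construction does not need to know the distribution.

**Theorem 5.** *For all $m,k,t,r$ there are $k',t',r'$ and a randomized algorithm with the following property. On input $S\in h\text{-AEFS}(m,k,t,r)$, $n\ge2$ and $0<\varepsilon\le1/2$, it outputs*
$$S'\in h\text{-EFS}\Bigl(O\Bigl(\frac{\log(n/\varepsilon)}{\log\log(n/\varepsilon)}\Bigr),\ k',t',r'\Bigr)$$
*such that, for each $w\in\Sigma^{\le n}$, the systems $S$ and $S'$ disagree on $w$ with probability at most $\varepsilon$. It runs in time polynomial in $n$, $1/\varepsilon$ and the size of $S$.*

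**Proof.** By Lemma 1(1), we may delete all rules with a constant longer than $n$. Let $u_1,\dots,u_c$ be the remaining constants.

Call a prime *bad for* $w\in\Sigma^{\le n}$ if it divides $\mathrm{num}(z)-\mathrm{num}(u_i)$ for some $i$ and some subword $z\ne u_i$ of $w$. There are at most $cn^2$ such differences, all non-zero and of absolute value below $2d^n$. So at most $K=(c+1)n^2(n\log d+1)$ primes are bad for $w$. Choose $P$ uniformly among the first $\lceil K/\varepsilon\rceil$ primes. Then $P$ is bad for $w$ with probability at most $\varepsilon$.

The prime $P$ and the residues $\mathrm{num}(u_i)\bmod P$ have a self-delimiting encoding with $O(\log(n/\varepsilon))$ bits. Store it in a function $g:\{1,\dots,D\}\to\{1,\dots,D\}$, using $\lfloor\log D\rfloor$ bits per value. We can take $D\ge2$ with
$$D=O\Bigl(\frac{\log(n/\varepsilon)}{\log\log(n/\varepsilon)}\Bigr).$$

Suppose that $|w|>D$ and that $P$ is not bad for $w$. Then a subword of $w$ equals $u_i$ iff it has the same residue. So the rules of $S$ that fit $w$ can be recovered from $w$, the graph $G$ of $g$, and the shape of $S$. By Lemma 1, "$w\in L(S)$" is then the value of a polynomial-time query $Q(w,G)$ that depends only on the shape. Let $q$ be the output symbol of $\Gamma_Q$.

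To supply $G$, we first define predicates for "length $j$" and "length other than $j$". For $\sigma\in\Sigma$ and $1\le j<D$, take
$$\mathit{len}_1(\sigma),\qquad \mathit{len}_{j+1}(\sigma x)\leftarrow\mathit{len}_j(x),$$
$$\mathit{nlen}_1(xy),\qquad \mathit{nlen}_{j+1}(\sigma),\qquad \mathit{nlen}_{j+1}(\sigma x)\leftarrow\mathit{nlen}_j(x).$$
On words longer than $D$, the following rules, for $1\le j\le D$, describe $G$ and its complement:
$$\mathit{yes}(x,z,z')\leftarrow\mathit{len}_j(z),\ \mathit{len}_{g(j)}(z'),$$
$$\mathit{no}(x,z,z')\leftarrow\mathit{len}_j(z),\ \mathit{nlen}_{g(j)}(z'),\qquad \mathit{no}(x,zy,z')\leftarrow\mathit{len}_D(z).$$

For words of length at most $D$, delete from $S$ the rules with a constant longer than $D$ and apply Theorem 3. This gives $O(D)$ rules, on new symbols, whose output symbol $p'$ agrees with $S$ on $\Sigma^{\le D}$. Finally, add
$$p(x)\leftarrow\mathit{len}_j(x),\ p'(x)\quad(1\le j\le D),\qquad p(xy)\leftarrow\mathit{len}_D(x),\ q(xy).$$

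The resulting hereditary EFS has $O(D)$ rules, and its other parameters are bounded. It can disagree with $S$ on $w\in\Sigma^{\le n}$ only if $P$ is bad for $w$. □

We can now determine the cost for the whole range of errors.

**Theorem 6.** *Let $|\Sigma|\ge2$, $m,k\ge2$ and $t,r\ge1$, and fix sufficiently large $k',t',r'$. Then, for all large $n$ and uniformly for $0\le\varepsilon\le1/2-1/\log n$,*
$$\mathrm{cost}(n,\varepsilon)=\Theta\Bigl(\frac{\beta}{\log\beta}\Bigr),\qquad\beta=\min\{n,\log(n/\varepsilon)\},$$
*where $\beta=n$ if $\varepsilon=0$. The lower bound holds for all fixed $k',t',r'$.*

**Proof.** We begin with the upper bound. If $\beta=n$, delete the rules with a constant longer than $n$ and apply Theorem 3. Otherwise, apply Theorem 5. Under any distribution, the expected error of its output is at most $\varepsilon$, so some output has error at most $\varepsilon$.

For the lower bound, note that $\beta\ge\log n$.

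*Case 1: $\varepsilon\ge1/n$.* Then $\beta\le2\log n$, and Theorem 4 applies.

*Case 2: $\varepsilon<1/n$.* Then $\varepsilon\le2^{-\beta/2}$. Put $n'=\lfloor\beta/(3\log d)\rfloor\le n$. Under the uniform distribution on $\Sigma^{=n'}$, each word has probability at least $2^{-\beta/3}>\varepsilon$. So error at most $\varepsilon$ means agreement on all of $\Sigma^{=n'}$. By Theorem 1, some target $S_u$ requires $\Omega(n'/\log n')=\Omega(\beta/\log\beta)$ rules. □

### 3.3. Probably approximately correct learning

Theorem 13 of [8] states that, for fixed $m,k,t,r$, the languages of $h\text{-AEFS}(m,k,t,r)$ are polynomial-time PAC learnable. The learner given there outputs hypotheses from the same class. For negation-free hypotheses we obtain the following.

**Corollary 1.** *Let $|\Sigma|\ge2$.*

1. *Fix $k',t',r'$, $\varepsilon<1/2$ and $\delta<1$. Every PAC learner for $h\text{-AEFS}(2,2,1,1)$ whose hypotheses are hereditary EFSs obeying the bounds $k',t',r'$ needs $\Omega(\log n/\log\log n)$ rules in the worst case.*
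2. *For all $m,k,t,r$ there are $k',t',r'$ and a randomized polynomial-time PAC learner for $h\text{-AEFS}(m,k,t,r)$ that, given $n,\varepsilon,\delta$, outputs hypotheses in $h\text{-EFS}(O(\lambda/\log\lambda),k',t',r')$, where $\lambda=\log(4n/(\varepsilon\delta))$.*

**Proof.** Assertion (1) follows from Theorem 4. For (2), run the learner of [8] with parameters $\varepsilon/2$ and $\delta/2$, and apply Theorem 5 to its hypothesis with parameter $\varepsilon\delta/4$. By Markov's inequality, the second step adds more than $\varepsilon/2$ to the error with probability at most $\delta/2$. □

## 4. Conclusions

Lange, Grieser and Jantke showed that negation enlarges the bounded classes of hereditary systems without destroying PAC learnability. Theorem 6 measures this enlargement, up to constant factors, by the number of rules needed to remove the negation. Two-rule AEFSs are already the worst case. The difference also survives approximation, since no bounded class of hereditary EFSs achieves a constant advantage over guessing for all targets $T_u$ and all distributions.

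Our lower bounds assume at least two letters and fixed bounds on the other three parameters, and they obtain the hard words by counting and averaging. Moreover, Theorem 4 uses a head with two variable occurrences. We leave open the cost of approximating the smaller class $h\text{-AEFS}(2,1,1,1)$ to constant error.

## References

[1] S. Abiteboul, R. Hull, V. Vianu, Foundations of Databases, Addison-Wesley, 1995.

[2] S. Arikawa, T. Shinohara, A. Yamamoto, Learning elementary formal systems, Theoret. Comput. Sci. 95 (1992) 97–113.

[3] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich, Weakly learning DNF and characterizing statistical query learning using Fourier analysis, in: Proc. 26th ACM STOC, 1994, pp. 253–262.

[4] M. Domaratzki, G. Pighizzini, J. Shallit, Simulating finite automata with context-free grammars, Inform. Process. Lett. 84 (2002) 339–344.

[5] D. Ikeda, H. Arimura, The computational complexity of hereditary elementary formal systems, RIMS Kôkyûroku 992, Kyoto University, 1997.

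[6] R.M. Karp, M.O. Rabin, Efficient randomized pattern-matching algorithms, IBM J. Res. Develop. 31 (1987) 249–260.

[7] D.J. Kleitman, K.J. Winston, On the number of graphs without 4-cycles, Discrete Math. 41 (1982) 167–172.

[8] S. Lange, G. Grieser, K.P. Jantke, Advanced elementary formal systems, Theoret. Comput. Sci. 298 (2003) 51–70.

[9] P.B. Miltersen, N. Nisan, S. Safra, A. Wigderson, On data structures and asymmetric communication complexity, J. Comput. System Sci. 57 (1998) 37–49.

[10] S. Miyano, A. Shinohara, T. Shinohara, Polynomial-time learning of elementary formal systems, New Generation Comput. 18 (2000) 217–242.

[11] C.H. Papadimitriou, A note on the expressive power of Prolog, Bull. EATCS 26 (1985) 21–23.

[12] R.M. Smullyan, Theory of Formal Systems, Princeton University Press, 1961.

[13] L.G. Valiant, A theory of the learnable, Comm. ACM 27 (1984) 1134–1142.
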